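# Value Functions of Infinite Horizon Stochastic Linear Programs with Two Moving States

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite horizon stochastic linear program with finitely many scenarios has a polyhedral value function. We ask which functions occur when the horizon is infinite, the data are stationary and the constraint set is bounded. We hold part of the state constant in time and minimize over the initial value of the remaining, moving part. The resulting functions of the constant part are exactly the closed convex functions that have a compact domain and are bounded on it. Rational data give exactly the lower semicomputable functions in this class. Two moving states and two scenarios, with a random control matrix, always suffice. Both numbers are best possible, since one moving state or one scenario forces the domain to be a polytope. As a consequence, feasibility is undecidable for programs with only two state variables and two scenarios.

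**Keywords:** stochastic programming, infinite horizon, value function, representability, invariant sets, cutting planes

**AMS Classification:** 90C15, 90C39, 52A20, 03D78

## 1 Introduction

Cutting plane methods for infinite horizon stochastic programs approximate both the value function $V^*$ and its domain $D^*$ by polyhedral objects. Birge and Zhao [2] prove uniform convergence of such a method when $D^*$ is a polytope, and they ask when this hypothesis holds. It can fail even for linear data. This suggests a converse question: which convex sets and functions can a stationary *linear* program produce? Since $D^*$ is a fixed point of a single polyhedral map, one might expect only a narrow, self-similar class.

To make the question precise, we split the state into a part $x$ that never changes and a moving part $z$, and we consider $\min_z V^*(x,z)$. We show that every closed convex function that is bounded on a compact domain has this form, with $z\in\mathbb R^2$, two scenarios and any prescribed discount factor. In particular, every compact convex subset of $\mathbb R^n$ is the projection of a domain $D^*\subset\mathbb R^{n+2}$. With a third scenario, $V^*(x,z)$ itself equals the given function of $x$ throughout $D^*$. We also determine exactly when the data can be rational. With one moving state or one scenario, the projection of $D^*$ is always a polytope, so there is no intermediate class of sets.

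Inverse questions have a long history in dynamic programming. Boldrin and Montrucchio [4] realize arbitrary smooth maps as optimal policies, using a nonlinear objective fitted to the map and a small discount factor. Lehrer, Solan and Solan [9] characterize the value of a finite Markov decision process as a function of the discount factor. The closest representation theorems known to us concern other objects. Grząślewicz [8] constructs a convex set in $\mathbb R^{n+2}$ whose sections include all closed convex subsets of the unit ball of $\mathbb R^n$. Chen [5] represents effectively closed convex sets through entropy cones.

The set $D^*$ is also the maximal robust control invariant set of Bertsekas [1]. For uncontrolled two-scenario systems of high dimension, the result of Blondel and Tsitsiklis [3] implies that one cannot decide whether it contains a neighborhood of the origin. Monniaux [11] proves that a different problem, the existence of polyhedral invariants for guarded programs, is undecidable with six variables. We know of no earlier characterization of the sets or functions considered here, and of no earlier undecidability result for $D^*$ in the plane.

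Several ingredients of the proof are borrowed. Evaluating Diophantine polynomials by matrix products is standard [13]. Writing a word on a stack and then running a probabilistic automaton on it is the device of Etessami and Yannakakis [7]. Amplification by restarting appears in Condon and Lipton [6]. Tangents to a parabola are used to separate discrete configurations in [5] and [11]. Our lower bound feeds a cut back into its own derivation, as the deepest cut of [2] does. What is new is that the whole computation fits exactly into the support function of one planar convex set, with only two successors per state.

Section 2 gives the model and the necessary conditions. Section 3 encodes a convex function in a system of planar inclusions, and Section 4 realizes that system with two scenarios. The main results are Theorems 5.2 and 5.3. Section 6 gives examples and the undecidability results, and Section 7 lists open questions.

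## 2 Problem Setting

We use the model of [2] with linear costs. The state is $(x,z)\in\mathbb R^n\times\mathbb R^m$, where $n=0$ is allowed. In each period a control $y$ is chosen, and then a scenario $i\in\{1,\dots,L\}$ is drawn independently with probability $p_i>0$. For $0<\delta<1$, let

$$
\begin{aligned}
V^*(x,z)=\min\quad & E\sum_{t=0}^\infty \delta^t c(x,z_t,y_t)\\
\text{s.t.}\quad & (x,z_t,y_t)\in Z,\\
& z_{t+1}=A_{i_t}(x,z_t)+B_{i_t}y_t+b_{i_t},\qquad z_0=z.
\end{aligned}\tag{2.1}
$$

The minimum is over nonanticipative policies, $c$ is affine, and $Z=\{(x,z,y): T(x,z)+Wy\le r\}$ is bounded. We call (2.1) a *program with $m$ moving states and $L$ scenarios*. It is *rational* if all its data, including $\delta$ and the $p_i$, are rational. It *represents* the function

$$f(x)=\min_z V^*(x,z).$$

Let $D^*=\operatorname{dom}V^*$ and $D^*_x=\{z:(x,z)\in D^*\}$. For $D\subseteq\mathbb R^m$, put

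$$\Gamma_x(D)=\{z:\ \exists y \text{ with } (x,z,y)\in Z \text{ and } A_i(x,z)+B_iy+b_i\in D \text{ for all } i\}.$$

Then $D^*_x$ is the largest set satisfying $D\subseteq\Gamma_x(D)$ (cf. [2, Section 5]). Indeed, a policy can remain in any such set forever, and all states reached by a feasible policy are feasible.

A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is called

- *admissible* if it is convex and lower semicontinuous, its domain is compact (possibly empty), and it is bounded on its domain;
- *normalized* if it is admissible, $\operatorname{dom}f\subseteq X:=[0,1]^n$, and $0\le f\le1$ on $\operatorname{dom}f$;
- *lower semicomputable* if it is the supremum of a computably enumerable (c.e.) family of affine functions with rational coefficients.

Every admissible function is the supremum of its rational affine minorants. This follows from [12, Theorem 12.1], because on a bounded set an affine function can be approximated from below by rational ones. Lower semicomputability asks that an algorithm list enough of these minorants.

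**Lemma 2.1** *For every program, $D^*$ is compact and convex, the minima above are attained when finite, and the represented function is admissible. If the program is rational, this function is lower semicomputable.*

The proof is a compactness argument, given in the Appendix.

## 3 A system of inclusions in the plane

Throughout Sections 3 and 4, $f$ is normalized and lower semicomputable.

### A self-referential description of $f$

We use the Davis–Putnam–Robinson–Matiyasevich theorem [10]: every c.e. subset of $\mathbb N^l$ is the projection of the zero set in $\mathbb N^d$, for some $d\ge l$, of a polynomial with integer coefficients.

Given matrices $P_a$ indexed by the letters of an alphabet $\Sigma$, we write $P_w$ for their product along a word $w\in\Sigma^*$. Thus $P_{aw}=P_aP_w$, and the empty word gives the identity.

**Lemma 3.1** *There are a finite nonempty alphabet $\Sigma$, rational row-stochastic $N\times N$ matrices $P_a$ $(a\in\Sigma)$, rational affine functions $\rho_i(x)$ and numbers $\kappa_i\in\{0,1\}$ $(1\le i\le N)$ with the following property. For any $\eta>0$, put $v_i(x,t)=\eta\rho_i(x)+\kappa_it$. Then, for $x\in X$ and $t\in\mathbb R$,*

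$$t\ge\eta f(x)\iff t\ge (P_w\,v(x,t))_1\ \text{ for all } w\in\Sigma^*. \tag{3.1}$$

**Proof.** Set $x_0=1$. Every rational affine function can be written as

$$\ell_k(x)=\frac1{q(k)}\sum_{j=0}^n(k_j^+-k_j^-)x_j,\qquad q(k)=1+k_*,$$

where $k$ is the vector of natural numbers $k_*,k_j^+,k_j^-$. After appending coordinates to $k$, the theorem just quoted gives an integer polynomial $\Phi$ such that

$$f=\sup\{\ell_k: k\in\mathbb N^d,\ \Phi(k)=0\}.$$

Define

$$R(k,x)=\sum_{j=0}^n(k_j^+-k_j^-)x_j-\Phi(k)^2\sum_{j=0}^nk_j^+ .$$

If $\Phi(k)\neq0$, then $R(k,x)\le0\le f(x)$ on $X$. Hence, for $x\in X$,

$$t\ge\eta f(x)\iff \eta R(k,x)\le q(k)t\ \text{ for all }k\in\mathbb N^d. \tag{3.2}$$

Let $\mu(k)$ be the row vector of all monomials in $k$ up to a degree large enough to express $R$ and $q$, with the constant monomial first. Take one letter $a$ for each coordinate of $k$, with unit vector $e_a$. The binomial theorem gives $\mu(k+e_a)=\mu(k)M_a$ for a nonnegative integer matrix $M_a$.

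Choose a rational $\epsilon_0>0$ such that all row sums of all $\epsilon_0M_a$ are at most one. Complete $\epsilon_0M_a$ to a stochastic matrix $P_a$ by adding an absorbing state $N$. Since $\mu(0)=(1,0,\dots,0)$, the first $N-1$ entries in the first row of $P_w$ are $\epsilon_0^{|w|}\mu(k)$, where $k$ counts the letters of $w$.

Define $\rho_i$ and $\kappa_i$ by

$$R(k,x)=\sum_{i<N}\mu_i(k)\rho_i(x),\qquad q(k)=\sum_{i<N}\mu_i(k)(1-\kappa_i),\qquad \rho_N=0,\quad\kappa_N=1 .$$

Because $P_w$ is stochastic,

$$(P_wv(x,t))_1=t+\epsilon_0^{|w|}\big(\eta R(k,x)-q(k)t\big).$$

Every $k\in\mathbb N^d$ comes from a word, so (3.1) follows from (3.2). □

### Words as cut directions

Write points of the plane as $z=(\theta,s)$. The affine function

$$u_\gamma(z)=s-2\gamma\theta+\gamma^2$$

measures height above the tangent to the parabola $s=\theta^2$ at $\gamma$. To a map $h(\theta)=\alpha+\lambda\theta$ with $\lambda>0$ we associate its *lift*

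$$H(\theta,s)=(\alpha+\lambda\theta,\ \alpha^2+2\alpha\lambda\theta+\lambda^2s).$$

This is an invertible affine map, and direct expansion gives

$$H(\gamma,\gamma^2+g)=(h(\gamma),\,h(\gamma)^2+\lambda^2g),\qquad u_{h(\gamma)}(Hz)=\lambda^2u_\gamma(z). \tag{3.3}$$

The first identity shows that lifting respects composition and inversion.

For a compact interval $J$, possibly a point, define the polyhedral cone

$$C(J)=\{(\theta,s): s\ge2\gamma\theta\ \text{ for all }\gamma\in J\}.$$

It contains $(0,1)$. Adding an element of $C(J)$ to a point does not decrease $u_\gamma$ for any $\gamma\in J$.

Let $\Omega$ be the disjoint union of $\Sigma$ and $\{1,\dots,N\}$, ordered with the letters of $\Sigma$ first. Put $\beta=1/(2|\Omega|+1)$. For the $l$-th symbol $\sigma\in\Omega$, let

$$h_\sigma(\theta)=\beta(2l-1+\theta),$$

and let $H_\sigma$ be its lift. Extend the notation to words by $h_{\sigma w}=h_\sigma\circ h_w$.

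The intervals $h_\sigma([0,1])$ and the two points $0,1$ lie in $[0,1]$ at mutual distances at least $\beta$. Consequently a number $h_w(e)$, with $w\in\Omega^*$ and $e\in\{0,1\}$, determines both $w$ and $e$. We use the set of codes

$$\Theta=\{h_w(e),\ h_{iw}(e):\ w\in\Sigma^*,\ 1\le i\le N,\ e\in\{0,1\}\}$$

and the intervals

$$J_0=[0,2|\Sigma|\beta],\qquad J_{ia}=h_{ia}([0,1]),\qquad J_i=\{h_i(0)\}\qquad(1\le i\le N,\ a\in\Sigma).$$

Applying the separation above to the first two symbols of a code gives the following property.

**(S)** Each of these intervals has its endpoints in $\Theta$, and every point of $\Theta$ outside it is at distance at least $\beta^2$ from it.

Fix a rational $\eta>0$ such that

$$\eta\big(1+|\rho_i(x)|\big)\le\beta^4/2\qquad\text{for all } i \text{ and all } x\in X. \tag{3.4}$$

For $D\subseteq\mathbb R^2$, let $\Psi_x(D)$ be the intersection of the following finitely many sets, where sums are Minkowski sums:

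$$H_\sigma^{-1}(D)+C(J_0),\qquad \sigma\in\Sigma\cup\{1\}, \tag{3.5}$$

$$\sum_{j=1}^NP_a(i,j)\,H_iH_aH_j^{-1}(D)+C(J_{ia}),\qquad 1\le i\le N,\ a\in\Sigma, \tag{3.6}$$

$$\{H_i(0,v_i(x,s)):(\theta,s)\in D\}+C(J_i),\qquad 1\le i\le N. \tag{3.7}$$

Informally, (3.5) writes a word and starts the automaton, (3.6) reads one letter, and (3.7) evaluates the result and restarts. The next two lemmas show that the lowest level reached by bounded solutions of $D\subseteq\Psi_x(D)$ is exactly $\eta f(x)$.

**Lemma 3.2** *Let $x\in X$, and let $D$ be nonempty and bounded with $D\subseteq\Psi_x(D)$. Then $s\ge\eta f(x)$ for all $(\theta,s)\in D$. In particular, $x\in\operatorname{dom}f$.*

**Proof.** Let $\psi(\gamma)=\inf_{z\in D}u_\gamma(z)$. Put $t=\psi(0)$, which is the infimum of $s$ on $D$, and write $v=v(x,t)$.

Each $v_i(x,\cdot)$ is nondecreasing, so (3.7) and (3.3) give

$$\psi(h_i(0))\ge\beta^2v_i.$$

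For $\gamma\in[0,1]$ we have $h_{ia}(\gamma)\in J_{ia}$. Since $P_a$ is stochastic and each $u_\gamma$ is affine, (3.6) gives

$$\psi(h_{ia}(\gamma))\ge\beta^2\sum_jP_a(i,j)\,\psi(h_j(\gamma)).$$

Induction on $|w|$ now yields

$$\psi(h_{iw}(0))\ge\beta^{2|w|+2}(P_wv)_i\qquad (w\in\Sigma^*).$$

By (3.5), $\psi(\gamma)\ge\beta^{-2}\psi(h_\sigma(\gamma))$ for $\gamma\in J_0$ and $\sigma\in\Sigma\cup\{1\}$. All points $h_w(0)$ with $w\in\Sigma^*$ lie in $J_0$. Therefore

$$t=\psi(0)\ge\beta^{-2|w|}\psi(h_w(0))\ge\beta^{-2|w|-2}\psi(h_{1w}(0))\ge(P_wv(x,t))_1$$

for every $w\in\Sigma^*$. Lemma 3.1 gives $t\ge\eta f(x)$. □

**Lemma 3.3** *For each $x\in\operatorname{dom}f$ there is a set $E\subseteq Q:=[0,1]\times[-1,2]$ such that $(0,\eta f(x))\in E$ and $E\subseteq\Psi_x(E)$.*

**Proof.** Put $t=\eta f(x)$ and $v=v(x,t)$. Define $g$ on $\Theta$ by

$$g(h_w(e))=\beta^{2|w|}t,\qquad g(h_{iw}(e))=\beta^{2|w|+2}(P_wv)_i\qquad(w\in\Sigma^*).$$

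By (3.4), $|g|\le\beta^4/2$. Let $z(\gamma)=(\gamma,\gamma^2+g(\gamma))$ and $E=\{z(\gamma):\gamma\in\Theta\}$. Then $E\subseteq Q$ and $z(0)=(0,t)$.

Consider one of the sets (3.5)–(3.7) with $D=E$, and let $J$ be its interval. Suppose that $\gamma\in\Theta\setminus J$, and let $\bar\gamma$ be the endpoint of $J$ nearest to $\gamma$. By (S), $\bar\gamma\in\Theta$, and the difference $(\Delta\theta,\Delta s)=z(\gamma)-z(\bar\gamma)$ satisfies

$$\Delta s-2\bar\gamma\,\Delta\theta=(\gamma-\bar\gamma)^2+g(\gamma)-g(\bar\gamma)\ge0 .$$

The point $\bar\gamma$ maximizes $\gamma'\Delta\theta$ over $\gamma'\in J$. Thus $z(\gamma)\in z(\bar\gamma)+C(J)$. The set under consideration absorbs $C(J)$, so it remains to show that it contains $z(\gamma)$ for $\gamma\in\Theta\cap J$.

For (3.5), such a point is $\gamma=h_w(e)$ with $w\in\Sigma^*$. If $\sigma\in\Sigma$, then $H_\sigma^{-1}z(h_\sigma(\gamma))=z(\gamma)$. If $\sigma=1$, then

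$$z(\gamma)-H_1^{-1}z(h_1(\gamma))=\big(0,\ \beta^{2|w|}(t-(P_wv)_1)\big),$$

which lies in $C(J_0)$ by Lemma 3.1.

For (3.6), we have $\gamma=h_{iaw}(e)$. By (3.3),

$$H_iH_aH_j^{-1}z(h_{jw}(e))=\big(\gamma,\ \gamma^2+\beta^{2|w|+4}(P_wv)_j\big).$$

Averaging these points with weights $P_a(i,j)$ gives $z(\gamma)$.

For (3.7), we have $\gamma=h_i(0)$ and $z(\gamma)=H_i(0,v_i(x,t))$, where $(0,t)\in E$. □

## 4 Reduction to two scenarios

A direct implementation of $\Psi_x$ would use one scenario for each occurrence of $D$. To use only two, we store the intermediate sets in the evaluation of $\Psi_x(D)$ at widely separated places along the parabola.

**Lemma 4.1** *There is a rational polytope $Z$, with $z\in\mathbb R^2$ and control $y=(y^1,y^2)\in\mathbb R^2\times\mathbb R^2$, with the following properties. If scenario $i\in\{1,2\}$ makes $y^i$ the next moving state, then, for every $x\in X$,*

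*(a) $D^*_x\subseteq\Psi_x(D^*_x)$;*

*(b) every $E\subseteq Q$ with $E\subseteq\Psi_x(E)$ is contained in $D^*_x$;*

*(c) if $(\theta,s)\in D^*_x$, $s'\ge s$ and $(\theta,s')\in Q$, then $(\theta,s')\in D^*_x$.*

**Proof.** *Step 1: Binary operations.* Put $C=C([0,1])$, which is contained in every cone in (3.5)–(3.7). Each of those sets has the form

$$F_1(D)+\dots+F_l(D)+C(J),$$

where the maps $F_j$ are rational and jointly affine in $(x,z)$.

We can therefore evaluate $\Psi_x(D)$ through a fixed sequence $S_0=D,\ S_1,\dots,S_K=\Psi_x(D)$, using two kinds of steps.

- A *sum step* forms $S_k=S_{k_1}+F_j(S_0)+C(J)$, where $S_{k_1}$ is the preceding partial sum. Here $k_2=0$. For $j=1$, the first term is omitted and we set $k_1=0$.
- An *intersection step* forms $S_k=(S_{k_1}+C)\cap(S_{k_2}+C)$ with $k_1,k_2\ge1$.

In both cases $k_1,k_2<k$. Every $S_k$ with $k\ge1$ satisfies $S_k+C=S_k$, so the second operation is just $S_{k_1}\cap S_{k_2}$. Moreover, $z=(\theta,s)$ lies in $S_k$ if and only if

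$$s\ge\varphi_k(x,\theta,z^1,z^2) \tag{4.1}$$

for some $z^1\in S_{k_1}$ and $z^2\in S_{k_2}$. Here $\varphi_k$ is a maximum of finitely many rational affine functions.

Let $Q_1$ be a rational box containing $Q$ and all the partial sums $F_1(Q)+\dots+F_j(Q)$, for all $x\in X$.

*Step 2: The constraints.* Introduce *near* nodes $0,\dots,K$ and *far* nodes $1',\dots,K'$. Each node $\nu$ has a position, a scale, two target nodes and a rule on triples $(z,z^1,z^2)$.

| node $\nu$ | position $\pi_\nu$ | scale $\lambda_\nu$ | targets $(\nu_1,\nu_2)$ | rule |
|---|---|---|---|---|
| $0$ | $0$ | $1$ | $(K,K')$ | $z\in z^1+C$ |
| $k\ge1$ | $k$ | $\epsilon^{2k}$ | $(K,k')$ | $z\in z^2+C$ |
| $k'$ | $\Lambda+k$ | $\epsilon^{2k-1}$ | the inputs $(k_1,k_2)$ of step $k$ | (4.1) |

Each rule is a finite list of inequalities bounding $s$ below by an affine function of $(x,\theta,z^1,z^2)$. Let $\bar\alpha\ge1$ bound the absolute values of the coefficients of $s^1$ and $s^2$ in all these inequalities. Choose a rational $\epsilon\in(0,1)$ and then an integer $\Lambda$ such that

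$$18\bar\alpha K^2\epsilon^2<1,\qquad \Lambda-K>K\epsilon^{-2K}. \tag{4.2}$$

In particular, $\Lambda>2K$.

Let $\tau$ be a large integer, to be fixed in Step 3, and let $G_\nu$ be the lift of $\theta\mapsto\tau\pi_\nu+\lambda_\nu\theta$. The map $G_0$ is the identity. Let $Q_2$ be a rational box containing every $G_\nu(Q_1)$. Define $Z$ by $x\in X$, $z,y^1,y^2\in Q_2$, and, for every node $\nu$, the constraint

$$\big(G_\nu^{-1}z,\ G_{\nu_1}^{-1}y^1,\ G_{\nu_2}^{-1}y^2\big)\ \text{ satisfies the rule of }\nu. \tag{4.3}$$

*Step 3: Different nodes do not interfere.* We claim that, for large $\tau$, the triple

$$(z,y^1,y^2)=(G_\mu\zeta,\ G_{\mu_1}\zeta^1,\ G_{\mu_2}\zeta^2)$$

satisfies (4.3) for every $\nu\ne\mu$, whenever $x\in X$ and $\zeta,\zeta^1,\zeta^2\in Q_1$.

Put $\Delta=\pi_\mu-\pi_\nu$ and $\Delta_j=\pi_{\mu_j}-\pi_{\nu_j}$. The map $G_\nu^{-1}G_\mu$ is the lift of $\theta\mapsto(\tau\Delta+\lambda_\mu\theta)/\lambda_\nu$. On $Q_1$, its first coordinate is $O(\tau)$ and its second is $\tau^2\Delta^2/\lambda_\nu^2+O(\tau)$. The same calculation applies to the targets.

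Take one inequality in the rule of $\nu$, with coefficients $\alpha_1,\alpha_2$ on $s^1,s^2$. Its slack is

$$\frac{\tau^2}{\lambda_\nu^2}\Big[\Delta^2-\sum_{j=1}^2\alpha_j\Big(\frac{\lambda_\nu}{\lambda_{\nu_j}}\Big)^2\Delta_j^2\Big]+O(\tau), \tag{4.4}$$

uniformly in $x,\zeta,\zeta^1,\zeta^2$. There are finitely many cases, so it suffices to show that the bracket is always positive.

If $\mu$ and $\nu$ are both near or both far, then $|\Delta|\ge1$ and $|\Delta_j|\le K$. Otherwise $|\Delta|\ge\Lambda-K$ and $|\Delta_j|\le\Lambda+K\le3(\Lambda-K)$. In either case, $|\Delta_j|\le3K|\Delta|$.

If $\nu\neq0$, the table gives $\lambda_\nu/\lambda_{\nu_j}\le\epsilon$ whenever $\alpha_j\ne0$. The bracket is then at least $\Delta^2(1-18\bar\alpha K^2\epsilon^2)>0$.

If $\nu=0$, the bracket equals $\Delta^2-\epsilon^{-4K}\Delta_1^2$. For near $\mu$ we have $\Delta_1=0$, because all near nodes have first target $K$. For far $\mu$ we have $|\Delta_1|\le K$, and positivity follows from (4.2). This proves the claim, and we fix $\tau$ accordingly.

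*Step 4: Proof of (a).* Let $D=D^*_x$ and $D_\nu=G_\nu^{-1}(D)$, and form the sets $S_k$ from $D$. Since $D\subseteq\Gamma_x(D)$, each point of $D_\nu$ satisfies the rule of $\nu$ together with some points of $D_{\nu_1}$ and $D_{\nu_2}$. Starting from $D_0=S_0$, induction on $k$ gives

$$D_{k'}\subseteq S_k,\qquad D_k\subseteq D_{k'}+C\subseteq S_k .$$

The rule of node $0$ now gives $D\subseteq D_K+C\subseteq S_K=\Psi_x(D)$.

*Step 5: Proof of (b) and (c).* We may assume that $E\ne\emptyset$. Form the sets $S_k$ from $E$, and put

$$E_0=E,\qquad E_k=E_{k'}=S_k\cap Q_1\quad(k\ge1).$$

Note that $E\subseteq E_K$. Every $\zeta\in E_\nu$ satisfies the rule of $\nu$ with suitable $\zeta^j\in E_{\nu_j}$, chosen as follows.

- At node $0$, and at the far node of an intersection step, take $\zeta^1=\zeta^2=\zeta$.
- At a near node $k\ge1$, take $\zeta^2=\zeta$ and any $\zeta^1\in E$.
- At the far node of a sum step, we have $\zeta\in F_1(e_1)+\dots+F_j(e_j)+C(J)$ with $e_1,\dots,e_j\in E$. Take $\zeta^2=e_j$, and let $\zeta^1$ be the sum of the first $j-1$ terms, which lies in $S_{k_1}\cap Q_1$. If $j=1$, take any $\zeta^1\in E$ instead.

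At the state $G_\nu\zeta$, the control $y^j=G_{\nu_j}\zeta^j$ satisfies (4.3) for the node $\nu$. By Step 3, it also satisfies (4.3) for every other node. Hence $\hat E=\bigcup_\nu G_\nu(E_\nu)$ satisfies $\hat E\subseteq\Gamma_x(\hat E)$, and $E\subseteq\hat E\subseteq D^*_x$.

Finally, increasing $s$ with the control unchanged preserves every constraint (4.3). Since $Q\subseteq Q_2$, this proves (c). □

## 5 Characterization of the value functions

To pass from rational to real data, we use one lower semicomputable function that contains all normalized functions as sections. This is an effective version, for functions, of the universal set in [8].

We first record a truncation. Let $\mathcal F$ be a c.e. family of rational affine functions containing $0$, and let $b\in\{0,1\}$. Define $[\mathcal F]_b$ to equal $\sup\mathcal F$ at those points of the unit cube where this supremum is at most $b$, and $+\infty$ elsewhere. This function is normalized. It is also lower semicomputable: enlarge $\mathcal F$ by all positive integer multiples of the functions $\ell-b$ for $\ell\in\mathcal F$, and of $-x_j$ and $x_j-1$ for every coordinate $j$.

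**Lemma 5.1** *There is a normalized, lower semicomputable function $U$ on $\mathbb R^n\times\mathbb R^2$ such that every normalized $f$ on $\mathbb R^n$ equals $U(\cdot,\gamma,\gamma^2)$ for some $\gamma\in[0,1]$.*

**Proof.** Let $\ell_1,\ell_2,\dots$ be a computable list of all rational affine functions on $\mathbb R^n$, and put $M_j=\max_X|\ell_j|$. For $S\subseteq\{1,2,\dots\}$, let $\gamma_S=\sum_{j\in S}2\cdot3^{-j}$. Let $\mathcal F$ consist of $0$ and the functions

$$(x,\xi)\mapsto\ell_j(x)-9^jM_j\,u_{\gamma_I}(\xi),\qquad I\text{ finite},\ j\in I. \tag{5.1}$$

Set $U=[\mathcal F]_1$.

Given $f$, take $S=\{j:\ell_j\le f\}$ and $\xi=(\gamma_S,\gamma_S^2)$, so that $u_{\gamma_I}(\xi)=(\gamma_S-\gamma_I)^2$. Let $x\in X$.

If $j\in I\setminus S$, then $|\gamma_S-\gamma_I|\ge3^{-j}$, and (5.1) is at most $0$. If $j\in S$, then (5.1) is at most $\ell_j(x)$, and it tends to $\ell_j(x)$ as $I$ increases to $S$. Hence $\sup\mathcal F=f(x)$ at $(x,\xi)$. Since $f$ is normalized, $U(\cdot,\xi)=f$. □

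**Theorem 5.2** *Fix $\delta\in(0,1)$ and positive scenario probabilities, and let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$.*

*(a) The function $f$ is represented by a program if and only if it is admissible. In that case, two moving states and two scenarios suffice.*

*(b) If $f$ is admissible, there are a program with two moving states and three scenarios, and a point $z^0$, such that*

$$V^*(x,z)=f(x)\ \text{ for all }(x,z)\in D^*,\qquad V^*(x,z^0)=f(x)\ \text{ for all }x\in\mathbb R^n.$$

*(c) Suppose that $\delta$ and the probabilities are rational. An admissible $f$ is represented by a rational program if and only if it is lower semicomputable. In that case, the programs in (a) and (b), and $z^0$, can be taken rational.*

*(d) For fixed $n$, the programs in (a), or those in (b), can be chosen to have the same data for all normalized $f$, except for a real right-hand side $r=r_0+\gamma r_1+\gamma^2r_2$. Here $r_0,r_1,r_2$ are fixed rational vectors, and only $\gamma\in[0,1]$ depends on $f$.*

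**Proof.** Necessity in (a) and (c) is Lemma 2.1.

For sufficiency we may assume that $f$ is normalized. Indeed, we can make a rational affine change of $x$. Also, for rational $a>0$ and $a'$, replacing $c$ by $ac+(1-\delta)a'$ replaces $V^*$ by $aV^*+a'$.

Suppose first that $f$ is lower semicomputable. Take the constraints and dynamics of Lemma 4.1. By Lemmas 3.2, 3.3 and 4.1, $D^*_x$ is nonempty exactly when $x\in\operatorname{dom}f$, and then

$$\min\{s:(\theta,s)\in D^*_x\}=\eta f(x),\qquad (0,\eta f(x))\in D^*_x. \tag{5.2}$$

Write $s^i$ for the second coordinate of $y^i$. For (a), choose

$$c=\big(s-\delta(p_1s^1+p_2s^2)\big)/\eta .$$

The states are bounded, so the expected discounted cost telescopes under every feasible policy. Thus $V^*(x,\theta,s)=s/\eta$ on $D^*$, and (5.2) shows that the program represents $f$.

For (b), add a control $y^3\in Q_2$ that appears in no other constraint, and a third scenario that makes $y^3$ the next moving state. This does not change $D^*$, since $y^3$ may be any point of $D^*_x$. Choose

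$$c=(1-\delta)s^3/\eta.$$

A feasible policy has $y^3\in D^*_x$ in every period. By (5.2), it pays at least $(1-\delta)f(x)$ in every period, and the choice $y^3=(0,\eta f(x))$ attains this bound. Hence $V^*(x,z)=f(x)$ on $D^*$. By Lemma 4.1(c), $z^0=(0,\eta)$ lies in $D^*_x$ for every $x\in\operatorname{dom}f$.

All data introduced so far are rational when $\delta$ and the probabilities are. This proves (c).

For an arbitrary normalized $f$, apply these constructions to the function $U$ of Lemma 5.1. Then fix its last two arguments at $(\gamma,\gamma^2)$. They occur in neither the cost nor the dynamics of $z$, so fixing them changes only $r$. This completes (a), (b) and (d). □

The next theorem shows that neither of the two numbers in (a) can be reduced. We count the empty set as a polytope.

**Theorem 5.3** *Fix $m\ge0$ and $L\ge1$. Consider the projections of $D^*$ onto $\mathbb R^n$, over all programs with $m$ moving states and $L$ scenarios. These are exactly the polytopes if $m\le1$ or $L=1$. They are exactly the compact convex sets if $m\ge2$ and $L\ge2$.*

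**Proof.** Suppose that $m,L\ge2$. Apply Theorem 5.2(a) to the function that is $0$ on the given set and $+\infty$ elsewhere. Extra states can be held at zero, and scenarios can be duplicated. The converse is Lemma 2.1.

For any $m$ and $L$, a given polytope is obtained by constraining $x$ to it and holding $z$ at zero. It remains to exclude other sets when $m\le1$ or $L=1$.

If $m=0$, then $D^*$ is a projection of $Z$.

If $m=1$, then $(x,z)\in D^*$ if and only if there are $z^-,z^+,y^-,y^+$ such that

$$z^-\le z\le z^+,\qquad (x,z^\pm,y^\pm)\in Z,\qquad z^-\le A_i(x,z^\pm)+B_iy^\pm+b_i\le z^+\quad\text{for all }i.$$

For necessity, take the endpoints of the compact interval $D^*_x$. For sufficiency, convex combinations give $[z^-,z^+]\subseteq\Gamma_x([z^-,z^+])$. Thus $D^*$ is a bounded projection of a polyhedron.

If $L=1$, let $(\bar z_l,\bar y_l)$ be the average of the first $l$ points of a feasible trajectory. Then $(x,\bar z_l,\bar y_l)\in Z$ and

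$$A_1(x,\bar z_l)+B_1\bar y_l+b_1-\bar z_l=(z_l-z_0)/l\to0.$$

Any limit point is a feasible steady state. Conversely, a feasible steady state gives a feasible trajectory. The projection of $D^*$ is therefore the projection of the polytope $\{(x,z,y)\in Z: z=A_1(x,z)+B_1y+b_1\}$. □

**Remark.** In the construction above, the random datum is $B_i$. Every compact convex set is also a projection of $D^*$ when only $b_i$ is random, with two scenarios and five moving states.

To see this, take the two-scenario program for the set. Use the new moving state $(z^1,z^2,\iota)$, and let scenario $i$ send it to $(y^1,y^2,i)$. As constraint set, take the convex hull of the two polytopes

$$\{(x,z^1,z^2,\iota,y):\ \iota=i,\ z^1,z^2\in Q_2,\ (x,z^i,y)\in Z\},\qquad i=1,2.$$

Its sections at $\iota=1$ and $\iota=2$ are these polytopes. If $D^*_x\neq\emptyset$, then the new program can remain in $D^*_x\times D^*_x\times\{1,2\}$ forever. Conversely, if the new program is feasible at $x$, then after one step it reaches a pair $(z^1,z^2)$ that is feasible for both values of $\iota$. The points occurring in all such pairs form a nonempty set $E$ with $E\subseteq\Gamma_x(E)$.

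## 6 Examples

**Example 1.** On the set $\{x_1^2\le x_2\le1\}$, let

$$f(x)=\sup_{\gamma\in\mathbb Q}(2\gamma x_1-\gamma^2x_2),$$

and let $f=+\infty$ elsewhere (cf. [12, Section 10]). On its domain, $f(x)=x_1^2/x_2$ for $x_2>0$, while $f(0)=0$.

This function is admissible. It is also lower semicomputable, since its domain is described by $x_2\le1$ and the rational tangents to the parabola. It is discontinuous at the origin along the parabola.

Theorem 5.2 therefore gives a rational program whose value function is discontinuous on $D^*$. No sequence of continuous functions converges to it uniformly there. Thus the polytope hypothesis in [2, Theorem 4.6] cannot be replaced by linearity of the data.

**Example 2.** Let $S\subseteq\{1,2,\dots\}$ be c.e. but not decidable. Let $\mathcal F$ consist of $0$ and the functions

$$\xi\mapsto1-j^2(j+1)^2u_{1/j}(\xi),\qquad j\in S,$$

on $\mathbb R^2$. At $\xi_l=(1/l,1/l^2)$, the function with index $j$ equals $1$ if $j=l$. Otherwise it is at most $0$, because $|1/j-1/l|\ge1/(j(j+1))$. Hence

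$$[\mathcal F]_0(\xi_l)=\begin{cases}+\infty,& l\in S,\\ 0,& l\notin S,\end{cases}\qquad\qquad [\mathcal F]_1(\xi_l)=\begin{cases}1,& l\in S,\\ 0,& l\notin S.\end{cases}$$

This example gives results for programs whose entire state space is the plane.

**Corollary 6.1** *Fix a rational $\delta\in(0,1)$, and consider rational programs with $n=0$ and $m=2$.*

*(a) With two scenarios, it is undecidable whether $D^*$ is empty, even when all data except $r$ are fixed.*

*(b) With three scenarios, there is a computable family of programs, differing only in $r$ and sharing a feasible rational state, in which $V^*$ is either identically $0$ or identically $1$ on $D^*$. It is undecidable which case holds.*

*(c) With two scenarios, the finite values of $\min_zV^*(z)$ are exactly the finite suprema of c.e. sets of rationals. In particular, some of these values are not computable.*

**Proof.** For (a), apply Theorem 5.2(a) and (c) to $[\mathcal F]_0$. For (b), apply Theorem 5.2(b) and (c) to $[\mathcal F]_1$. In each case, fix the constant part of the state at $\xi_l$, which changes only $r$. Part (c) is Theorem 5.2(c) with $n=0$. □

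In (b), no algorithm can approximate the value with error less than $1/2$, although the costs are bounded and discounted. Since $V^*$ is constant on $D^*$, the difficulty does not come from a special choice of initial state.

## 7 Observations and future issues

Once two states move and two scenarios are possible, stationarity and linearity impose no restriction on the represented function beyond admissibility. The question in [2] of when $D^*$ is a polytope thus has a sharp answer in terms of the number of moving states. It always is one for $m\le1$, while for $m=2$ its projection can be any compact convex set.

The constructions use many constraints and very large coefficients, and they are not proposed as practical formulations. All of their complexity lies in the feasible domain. Indeed, in the two-scenario construction $V^*$ is linear on $D^*$. The following questions remain open.

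(i) Which functions are represented when $D^*$ is required to be a polytope, as in the convergence theorem of [2]?

(ii) If only $b_i$ is random, how many moving states are needed to obtain every compact convex set? For $n\ge2$, our results place the answer between two and five.

(iii) Is the third scenario in Theorem 5.2(b) necessary?

## 8 Appendix

We prove Lemma 2.1. A feasible policy, together with its initial state, consists of $x$ and a pair $(z_\omega,y_\omega)$ at each node $\omega$ of the scenario tree. These must satisfy $(x,z_\omega,y_\omega)\in Z$ and the dynamics. The set $\Pi$ of all such families is convex, and it is compact in the product topology.

Let $\bar c$ be a rational bound for $|c|$ on $Z$. The expected discounted cost is affine on $\Pi$ and bounded in absolute value by $\bar c/(1-\delta)$. It is continuous, because its series converges uniformly. Hence the minima are attained when finite, and $V^*$ and $f$ are convex. Their domains and sublevel sets are projections of compact sets. Thus $D^*$ is compact and convex, and $f$ is admissible.

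Now let the data be rational. Define $f_l(x)$ as the least expected discounted cost of the first $l$ periods, minus $\delta^l\bar c/(1-\delta)$. In this minimum $z_0$ is free, and only the constraints of those $l$ periods are imposed. Then $f_l\le f$.

Suppose that $f_l(x)\le\alpha<\infty$ for all $l$, and choose a minimizer for each $l$. A diagonal subsequence converges to an element of $\Pi$. For $j\le l$, the first $j$ periods of the $l$-th minimizer cost at most

$$\alpha+\frac{\delta^l\bar c}{1-\delta}+\frac{(\delta^j-\delta^l)\bar c}{1-\delta}=\alpha+\frac{\delta^j\bar c}{1-\delta}.$$

Letting $l\to\infty$ and then $j\to\infty$ shows that the limit policy costs at most $\alpha$. Therefore $f=\sup_lf_l$.

Each $f_l$ is polyhedral with bounded domain, so it is the supremum of its rational affine minorants. Whether a given rational affine function lies below $f_l$ is decided by a finite rational linear program. Enumerating these minorants over all $l$ shows that $f$ is lower semicomputable. □
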